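\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{The exact value of unlabeled data\\ in unbalanced and heterogeneous networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semi-supervised learning in networks draws on labeled nodes and on the unlabeled part of the graph. We determine the rate of exchange between them in the sparse two-community partially labeled degree-corrected block model with uninformative degrees. A learner has $\ell$ labels, reads $P$ neighbor lists during training, and reads $Q$ more for each node it classifies. Put $S=\ell+P+Q$. For polynomially sublinear resources, the threshold for beating a random guess is
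\[
(QS)^{1-\kappa}(\ell+S/Q)^{\kappa}=n^{1+o(1)},\qquad \kappa=\min\{1,\log(\lambda^{-2})/\log b\},
\]
where $b$ is the branching number and $\lambda$ is the correlation along an edge. The lower bound is information-theoretic and covers every adaptive learner at every fixed imbalance. A two-sided propagation algorithm with self-training attains it. With $n^a$ labels, sublinear learning is possible exactly when $b\lambda^{4-2a}>1$. Training can replace polynomially many labels exactly when $b\lambda^4>1$.
\end{abstract}

\noindent\textbf{Keywords:} semi-supervised learning, unbalanced networks, heterogeneous networks, self-training, query complexity.

\section{Introduction}

In network-based semi-supervised learning (NSSL), a few nodes carry labels and the links are used to predict the rest. Li, Ying, Yu and Jing \cite{LYYJ} introduced the partially labeled degree-corrected block model (pDCBM) for this task. Their weighted inverse Laplacian (WIL) mixes random walks started at the node to be classified with walks started at the labeled nodes. They give an $O(1/d)$ error bound for average degree $d=\Omega(\log n)$ and a fixed labeled fraction, and they compare how much imbalance three propagation rules tolerate.

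Those boundaries belong to particular rules, and the rules use the whole graph. In a large network the links must be collected too, one neighbor list at a time. We therefore ask what \emph{any} method can do with a given number of labels and a given amount of unlabeled data.

Suppose there are $n^a$ labels, that $n^\tau$ neighbor lists are read during training, and that $n^\xi$ more are read for each prediction. Put $\mu=\max\{a,\tau,\xi\}$ and
\begin{equation}\label{Psi}
\Psi(a,\tau,\xi)=(1-\kappa)(\xi+\mu)+\kappa\max\{a,\ \mu-\xi\}.
\end{equation}
We prove that prediction is possible when $\Psi>1$ and impossible when $\Psi<1$. The last maximum is the rate of exchange: the training budget buys one label for the price of one prediction.

\subsection*{Unbalanced networks}
Unequal community sizes remove the symmetry between the two labels. Lower bounds for block models often use this symmetry to compare information with percolation. We replace it by an algebraic identity that holds at every imbalance.

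\subsection*{Heterogeneous networks}
When popularities differ, a learner may steer its search toward well-connected nodes. It may also react to each cycle that it finds. For bounded popularities we show that neither strategy improves the exponent. Heterogeneity enters only through the branching number.

\subsection{Our contributions}

\subsubsection*{Two-sided propagation with self-training}
Our algorithm propagates from the target and from the labeled nodes, and counts the edges where the two fronts meet. A bounded number of self-training rounds makes it succeed whenever $\Psi>1$.

\subsubsection*{A lower bound for all learners}
No learner succeeds when $\Psi<1$, whatever its computing power. This includes training budgets large enough to detect the communities and to classify polynomially many nodes. In that range the observed data are far from a null model, so one cannot argue by indistinguishability.

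\subsubsection*{Transition boundaries}
The boundary $b\lambda^{4-2a}=1$ separates networks that can be learned from a polynomially small part of the graph from those that cannot. It gives a curve in the unbalanced ratio and the out-in ratio that does not depend on the algorithm. A second boundary, $b\lambda^4=1$, decides whether self-training can help.

\subsection{Organization of the paper}
Section \ref{method} describes the problem and the algorithm. Section \ref{main} gives the model and the theorems. Section \ref{related} reviews earlier work, and Section \ref{conc} concludes. The proofs are in the appendices.

\section{Methodology}\label{method}

Let $A$ be the adjacency matrix of a graph on $n$ nodes. The two communities have proportions $\pi_1\le\pi_2$, and $s=\pi_1/\pi_2$ is the unbalanced ratio. We encode community 1 by the \emph{spin} $\sigma_i=s^{-1/2}$ and community 2 by $\sigma_i=-s^{1/2}$. A spin thus has mean zero and variance one.

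A \emph{learner} knows the model parameters and the spins on a set $L$ of $\ell$ nodes. A \emph{lookup} names any node and returns its neighbors. During training the learner makes at most $P$ lookups. It then receives a uniformly random target $v\notin L$, makes at most $Q$ further lookups, and outputs $\psi\in[-1,1]$. All choices may be adaptive and randomized. Its \emph{advantage} is
\[
\mathrm{Adv}=\E(\psi\sigma_v).
\]
If community 1 is guessed with probability $(1+\psi)/2$, then $\mathrm{Adv}=2\sqrt{\pi_1\pi_2}\,(1-e_1-e_2)$, where $e_k$ is the error rate in community $k$. In particular, always guessing the larger community has advantage zero.

\subsection{The algorithm}\label{algsec}

Assume $\Psi>1$, and let $a_0=a$. If $\mu-\xi\le a$, put $k=0$. Otherwise put
\[
a_{i+1}=\min\{\mu-\xi,\ a_i+\Psi-1\},
\]
and let $k$ be the first index with $a_k=\mu-\xi$. The radii are $r_i=\lfloor(\mu-a_i)\log_b n\rfloor$ and $r_*=\lfloor\xi\log_b n\rfloor$.

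We split the nodes without looking at the graph. The labeled set is $B_0\cup B_*$, where $|B_*|=\min\{\lfloor\ell/2\rfloor,\lceil\log n\rceil\}$. Among the unlabeled nodes we reserve \emph{batches} $B_1,\dots,B_k$ with $|B_i|=\lceil n^{a_i}\rceil$, and \emph{pools} $V_0,V_0',\dots,V_k,V_k'$ of size $\lfloor n/\log^2n\rfloor$. The remaining nodes form the \emph{bulk}.

Let $N_z^r(u)$ count the self-avoiding paths of length $r$ from $z$ to $u$ whose nodes after $z$ lie in the bulk. For a pool $V$, put
\[
f_z^{r,V}(u')=\sum_u N_z^r(u)A_{uu'},\qquad u'\in V.
\]
A batch $B$ with values $y_z$ defines a \emph{key} $g$, and a node $z$ gets a \emph{score} $F_z$ against that key:
\begin{equation}\label{score}
g=\sum_{z\in B}(y_z-\bar y)f_z^{r,V},\qquad
F_z=\sum_{u\in V'}\sum_{u'}f_z^{r',V'}(u)A_{uu'}g(u').
\end{equation}
Here $\bar y$ is the weighted mean of the $y_z$ that makes $g$ sum to zero. When $\mu=a$, we use instead the key $g(z)=\sigma_z-|B_0|^{-1}\sum_{B_0}\sigma$ on $B_0$, which needs no lookups.

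\begin{algorithm}[ht]
\caption{Two-sided propagation with self-training}\label{alg}
\begin{algorithmic}[1]
\Require Lookup access; spins on $L$; exponents $a,\tau,\xi$; target $v$
\Ensure Estimated spin $\hat\sigma_v$
\State Set $y_z=\sigma_z$ on $B_0$.
\For{$i=0,\dots,k$}
\State Build the key $g_i$ from $B_i$, with radius $r_i$ and pool $V_i$.
\State If $i<k$, score $B_{i+1}$ against $g_i$ with radius $r_{i+1}$ and pool $V_i'$, and set $y_z=\operatorname{sign}F_z$.
\EndFor
\State Score $v$ and $B_*$ against $g_k$, with radius $r_*$ and pool $V_k'$.
\State \Return $\hat\sigma_v=F_v\big/\big(|B_*|^{-1}\sum_{z\in B_*}\sigma_zF_z\big)$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
On Algorithm \ref{alg}:
\begin{itemize}
\item The loop does not involve $v$. It is run during training if $\tau\ge\xi$, and during prediction otherwise.
\item Centering the key removes the bias toward the larger community. No individual popularity is estimated.
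\item A run that would exceed a budget, or divide by zero, returns $0$.
\end{itemize}
\end{remark}

\subsection{Derivation from information propagation}
The following heuristic explains \eqref{Psi}. A search of size $Q$ around the target has depth $\log_bQ$, so a node on its front has squared correlation $Q^{-\kappa}$ with the target. A search of total size $S$ around $\ell$ labels gives squared correlation $(S/\ell)^{-\kappa}$ between a front node and its label. About $QS/n$ edges join the two fronts. The signal-to-noise ratio is therefore $(QS)^{1-\kappa}\ell^\kappa/n$.

\subsection{Derivation from self-training}
A training budget $S$ pays for $S/Q$ predictions, which can then serve as labels. This replaces $\ell$ by $\ell+S/Q$. The new labels make predictions cheaper, and cheaper predictions supply more labels. The rounds of Algorithm \ref{alg} approach the fixed point of this feedback.

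\section{Main Results}\label{main}

\subsection{Generative Model}

Fix $d>0$, $\lambda\in(0,1)$, $s\in(0,1]$, and a popularity distribution of mean one on $[\theta_{\min},\theta_{\max}]\subset(0,\infty)$.
\begin{itemize}
\item The spins $\sigma_i$ and popularities $\theta_i$ are all drawn independently.
\item Given these, each pair $ij$ is an edge independently with probability $\frac dn\theta_i\theta_j(1+\lambda\sigma_i\sigma_j)$.
\item The set $L$ is fixed in advance.
\end{itemize}
The branching number is $b=d\,\E\theta^2$, and we assume $b>1$. Put $\kappa=\min\{1,\log(\lambda^{-2})/\log b\}$.

\begin{remark}
On the model:
\begin{itemize}
\item It is the pDCBM of \cite{LYYJ} with popularities proportional to $\theta_i\sqrt{1+\lambda\sigma_i^2}$ and out-in ratio
\begin{equation}\label{beta}
\beta=\beta(\lambda,s)=\frac{1-\lambda}{\sqrt{(1+\lambda s)(1+\lambda/s)}}.
\end{equation}
Every pair $(\beta,s)\in(0,1)\times(0,1]$ occurs.
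\item The two communities have the same degree distribution. If their mean degrees differed by a constant factor, one lookup would already give a positive advantage.
\end{itemize}
\end{remark}

\subsection{Main Results}

\begin{theorem}\label{thm}
Fix $a,\tau,\xi\in[0,1)$, and let $\ell=n^{a+o(1)}$, $P=n^\tau$ and $Q=n^\xi$.
\begin{enumerate}
\item[(i)] If $\Psi(a,\tau,\xi)<1$, then every sequence of learners has $\mathrm{Adv}\to0$.
\item[(ii)] If $\Psi(a,\tau,\xi)>1$ and $\ell\to\infty$, then Algorithm \ref{alg}, run with slightly smaller budget exponents, yields a learner with $\liminf\mathrm{Adv}>0$. Moreover, the rule $\operatorname{sign}\hat\sigma_v$ satisfies
\[
\limsup_{n\to\infty}\ \max\{e_1,e_2\}\le\frac{(\theta_{\max}/\theta_{\min})^2}{s^2(b\lambda^2-1)}.
\]
\end{enumerate}
\end{theorem}

Write $\xi^*(a,\tau)$ for the infimum of the $\xi\in[0,1)$ with $\Psi>1$, and put $\xi^*=1$ if there is none.

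\begin{remark}
On Theorem \ref{thm}:
\begin{itemize}
\item Without training, and for $\kappa<1$,
\[
\xi^*(a,0)=\min\Big\{1,\ \frac{1-a}{1-\kappa},\ \frac{1-a\kappa}{2(1-\kappa)}\Big\}.
\]
\item When $P\ge\ell Q$, the threshold is $PQ^{1-2\kappa}=n^{1+o(1)}$. It does not involve the number of labels.
\item For example, take $b=8$ and $\lambda^2=1/2$. With $\log n$ labels and no training, a prediction costs $n^{3/4+o(1)}$ lookups. After $n^{0.9}$ training lookups it costs $n^{0.3+o(1)}$. This exponent stays the same for any number of labels up to $n^{0.6}$.
\item Part (i) also covers noisy labels, degree queries and single-pair queries, because a learner can simulate them.
\end{itemize}
\end{remark}

The next theorem describes the two transition boundaries.

\begin{theorem}\label{boundary}
Let $\ell=n^{a+o(1)}\to\infty$, with $0\le a<1$.
\begin{enumerate}
\item[(i)] A positive limiting advantage is attainable for some $\tau,\xi<1$ if and only if $b\lambda^{4-2a}>1$. Equivalently, the out-in ratio must be smaller than $\beta(b^{-1/(4-2a)},s)$.
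\item[(ii)] If $b\lambda^4>1$, then $\xi^*(a,\tau)=(1-\tau)/(1-2\kappa)$ for all $\tau$ close enough to $1$. If $b\lambda^4\le1$, then the algorithm uses no self-training anywhere in $\{\Psi>1\}$, and
\[
\lim_{\tau\uparrow1}\xi^*(a,\tau)=\min\Big\{1,\frac{\kappa(1-a)}{1-\kappa}\Big\}>0,
\]
where the minimum is read as $1$ for $\kappa=1$.
\end{enumerate}
\end{theorem}

\section{Related Works}\label{related}

Castelli and Cover \cite{CC} studied the relative value of labeled and unlabeled samples in mixture models. For balanced sparse block models with the whole graph available, the detection threshold is the Kesten--Stigum line $b\lambda^2=1$ \cite{Mas,MNS}; see \cite{GLM} for the degree-corrected lower bound. Local algorithms with a fraction of revealed labels are analyzed in \cite{KMS,CLR}. Basu et al.\ \cite{Basu} consider exact recovery of all nodes from noisy lookups at logarithmic degree.

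The closest results concern sublinear clustering. Chiplunkar et al.\ \cite{Chip} prove that testing cluster structure at noise level $\epsilon$ needs $n^{1/2+\Omega(\epsilon)}$ queries. Wan and Xu \cite{WX} study the effect of noise on the birthday scale in a related testing problem. The clustering oracles of \cite{Gluch,KKW} apply to all well-clustered graphs. They trade preprocessing against query time, with a product exceeding $n$ by a power that vanishes with the noise. Shen et al.\ \cite{Shen} give a memory--time trade-off that is nearly optimal within a class of methods. For block models, Theorem \ref{thm} gives the exact exponent at every noise level and for every number of labels. We know of no earlier matching lower bound for this trade-off against all algorithms.

Several of our ingredients have predecessors. Counting edges between two fronts is the sphere comparison of Abbe and Sandon \cite{AS}. Self-avoiding path counts come from \cite{Mas}, and self-training goes back to \cite{Scu}. For a fixed set of observations, percolation bounds on information appear in \cite{EKPS,AB,PW}. Lemma \ref{cert} is a signed, asymmetric variant of the random-cluster coupling \cite{ES}, used as a certificate in the spirit of \cite{SW}. Lemma \ref{mart} is related to Fourier growth bounds for decision trees \cite{SSW} and to the martingale approach of \cite{GTW}.

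\section{Conclusion and discussion}\label{conc}

We have determined the trade-off between labels, training lookups and prediction lookups at the level of exponents. Two-sided propagation is optimal throughout, provided that it is combined with self-training when $b\lambda^4>1$.

The results concern two communities, bounded popularities and constant average degree. They leave open the surface $\Psi=1$, the best possible error above it, and budgets of size $n^{1-o(1)}$. More communities would require a substitute for identity \eqref{ident}.

\appendix
\section{Technical Proof: the lower bound}

We run the learner on many targets and disclose the spins of a small set $Z$ of heavily explored nodes. We show that the remaining subgraphs able to carry information to the targets have small total weight. We then convert this weight into a bound on correlation. Finally, we pay for the adaptive choice of $Z$ by a union bound, which is affordable because there are far more targets than nodes in $Z$.

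Throughout, $C$ denotes a constant that may change from line to line. We write $X\lesssim Y$ if $X\le(\log n)^CY$, and ``whp'' means with probability $1-o(1)$.

\subsection{Preparations}

Assume $\Psi<1$. By continuity we may decrease $\kappa$ slightly and keep $\Psi<1$. So in this appendix $0<\kappa<1$ and $b\lambda^{2/\kappa}<1$. Put $\eta=1-\kappa$ and $p=\min\{2,1/\kappa\}$. The conjugate exponent is $p'=\max\{2,1/\eta\}$. For a small constant $c>0$, let
\[
m=\lceil n^{\mu-\xi+c}\rceil,\quad q=n^{\xi+c},\quad \Delta=\lceil\log n\rceil,\quad R=\lceil\sqrt{\log n}\rceil,\quad\omega=e^{-(\log n)^{1/4}},
\]
\[
S=(\Delta+1)(\ell+m+P+mQ),\qquad M=(\ell+m)^\kappa S^\eta,\qquad S_2=S\max\{1,q^{1-2\kappa}\}.
\]
Since $S=n^{\mu+c+o(1)}$ and $\mu+(1-2\kappa)\xi\le\Psi$, a small enough $c$ gives
\begin{equation}\label{slack}
q^\eta M+S_2\le n^{1-c},\qquad S/q=mn^{-c+o(1)}.
\end{equation}

Choose a uniformly random set $T$ of $m$ unlabeled nodes. Run the training once. Then run the prediction for each $v\in T$, each time from the state at the end of training, and call the output $\psi_v$. Thus
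\[
\mathrm{Adv}=\E\Big[m^{-1}\sum_{v\in T}\psi_v\sigma_v\Big].
\]
We fix $T$ and the random bits of the learner. All bounds will be uniform in them. Put $L^+=L\cup T$.

\paragraph{The host graph.}
Let $h\ge2+1/s$ be a constant. For $e=ij$, write $\sigma_e=\sigma_i\sigma_j$. First draw a \emph{host graph} with edge probabilities $hd\theta_i\theta_j/n$, independently of $\sigma$. Then give each host edge a \emph{status}: real with probability $(1+\lambda\sigma_e)/h$, and phantom otherwise. The real edges form the network. As a function of $\sigma$, the likelihood of a status is proportional to $1+\lambda_e\sigma_e$, where
\[
\lambda_e=\lambda\ \text{ if $e$ is real},\qquad\lambda_e=-\lambda/(h-1)\ \text{ if $e$ is phantom}.
\]
These likelihoods are bounded away from zero. Choose $h$ large, and then $\eps\in(0,1)$ small, so that
\begin{equation}\label{sub}
\bar w:=e^{9\eps}\lambda^2<1,\qquad b\,\bar w^{1/\kappa}\big(1+(h-1)^{1-2/\kappa}\big)<1.
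\end{equation}
Put $c_0=1/(1-\bar w)$. Whp the host graph has maximum degree at most $\Delta$. We include this in every good event below.

\paragraph{The exploration.}
A lookup at $i$ inspects all uninspected pairs $ij$ in a fixed order, one per \emph{step}. It reveals the host edges among them and their statuses. A node is \emph{seen} once it belongs to $L^+$, is looked up, or lies on a revealed edge. At most $S$ nodes are seen.

A revealed edge $ij$ is a \emph{forest edge}, with parent $i$ and \emph{head} $j$, if $j$ was unseen. Otherwise it is a \emph{collision}. The forest edges form a rooted forest, and all nodes of $L^+$ are roots. Given the past, a step produces a host edge with probability at most $C/n$.

Give a forest edge weight $w_e=e^{9\eps}\lambda_e^2\le\bar w$, and give a collision weight $\omega$. For an edge set $\Gamma$, let $w(\Gamma)$ be the product of its weights, $V(\Gamma)$ its set of nodes, and $k(\Gamma)$ its number of collisions.

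Vectors and matrices are indexed by seen nodes. If $u$ is a descendant of $z$, let $D(z,u)$ be the weight of the forest path between them, with $D(z,z)=1$. Otherwise let $D(z,u)=0$. Truncate the rows by setting
\[
\bar D(z,u)=D(z,u)\,\one\Big\{\sum_{u'\text{ seen before }u}D(z,u')<q^\eta\Big\}.
\]
Let $\Pi$ be the adjacency matrix of the collisions, and let $X$ be the set of their endpoints. Define
\[
K=\bar D\Pi\bar D^{T},\qquad G=\sum_{i\ge0}(c_0\omega K)^i,\qquad\chi=G\bar D\one,\qquad\gamma=D^T\one_{L^+}.
\]
All entries are nondecreasing in time. A subscript $t$ refers to the moment just before step $t$, and no subscript refers to the end of the run. Each row of $\bar D$ sums to at most $2q^\eta$, and each column of $D$ sums to at most $c_0$. If $\chi(z)<q^\eta$, then row $z$ is not truncated.

\subsection{Geometry of the explored graph}

\begin{lemma}\label{basic}
The following hold whp.
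\begin{enumerate}
\item[(a)] $\sum_uD(z,u)^{1/\kappa}\lesssim1$ for every $z$.
\item[(b)] $G-\mathrm{Id}$ has operator norm $\lesssim\omega$ on $\ell^p$, $\ell^2$ and $\ell^{p'}$.
\item[(c)] $\|\chi\|_2^2\lesssim S_2$, and $Z^0=\{z:\chi(z)\ge q^\eta\}$ has size $\lesssim S/q$.
\item[(d)] $\|\gamma\|_1+\langle\chi,\bar D\Pi\gamma\rangle\lesssim M$.
\item[(e)] Every connected set $\Gamma$ of at least $R$ revealed edges has $k(\Gamma)\le C|\Gamma|/R$.
\item[(f)] All but $o(m)$ targets have no descendant in $X$ within $R$ generations.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $(\theta,\sigma)$. We may assume that $n^{-1}\sum\theta_i^2=\E\theta^2+o(1)$ and $n^{-1}\sum\theta_i^2\sigma_i=o(1)$. For adapted variables $Y_t\in[0,1]$ and $x>0$, the process $\exp(x\sum Y_t-(e^x-1)\sum\E[Y_t\mid\text{past}])$ is a supermartingale. So, with probability at least $1-n^{-3}$,
\begin{equation}\label{freed}
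\sum_tY_t\le\frac{e^x-1}{x}\sum_t\E[Y_t\mid\text{past}]+\frac{3\log n}{x}.
\end{equation}
In particular, suppose $y(u)\in[0,1]$ is determined when $u$ is seen. Apply \eqref{freed} to $(y(i)+y(j))/2$ at each collision $ij$. This gives
\begin{equation}\label{thin}
\sum_{u\in X}y(u)\lesssim1+\frac Sn\sum_uy(u).
\end{equation}
We use \eqref{freed} only $O(n)$ times in all.

(a) Let $Y_t=\theta_uD(z,u)^{1/\kappa}/\theta_{\max}$ if step $t$ creates a proper descendant $u$ of $z$, and let $Y_t=0$ otherwise. By \eqref{sub}, the conditional means during the lookup of $i$ sum to at most $\rho\,\theta_iD(z,i)^{1/\kappa}/\theta_{\max}$, for a constant $\rho<1$. Their total is thus at most $\rho(1+\sum_tY_t)$. Now use \eqref{freed} with $x$ small.

(b) If $p=1/\kappa$, then $\sum_u\bar D(z,u)^p\lesssim1$ by (a). If $p=2$, interpolation between (a) and the row sum bound gives $\sum_u\bar D(z,u)^2\lesssim q^{1-2\kappa}$. In both cases \eqref{thin} and \eqref{slack} give $\sum_{u\in X}\bar D(z,u)^r\lesssim1$ for all $z$ and all $r\ge p$.

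Split $\bar D$ into layers according to the number of generations between $z$ and $u$. In one layer, each $u$ has at most one ancestor. So the transpose of a layer has norm $\lesssim1$ from $\ell^r$ to $\ell^r(X)$. The layers beyond $\log^2n$ contribute $o(1)$ in total, since $\bar w<1$. Hence
\begin{equation}\label{down}
\|\bar D^Tf\|_{\ell^r(X)}\lesssim\|f\|_r,\qquad r\in\{p,2,p'\}.
\end{equation}
This set of exponents is closed under duality, and $\|\Pi\|\le\Delta$. So $\|K\|\lesssim1$ on all three spaces, and (b) follows.

(c) Let $N(z)$ count the descendants of $z$ within $\log^2n$ generations. Then $\sum_zN(z)\lesssim S$. By (a) and H\"older's inequality, $(D\one)(z)\lesssim N(z)^\eta$. Since $p'\ge1/\eta$ and $\bar D\one\le2q^\eta$, part (b) gives
\[
\|\chi\|_{p'}\lesssim S^\eta,\qquad\|\chi\|_{p'}^{p'}\lesssim(S/q)\,q^{\eta p'}.
\]
This bounds $|Z^0|$, and it bounds $\|\chi\|_2$ when $\kappa\le1/2$. When $\kappa>1/2$, (a) and Cauchy--Schwarz give $(D\one)(z)^2\lesssim N(z)$, so $\|\chi\|_2^2\lesssim S$.

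(d) By (a), $\|\gamma\|_{1/\kappa}\lesssim(\ell+m)^\kappa$, and so $\|\gamma\|_1\lesssim M$. By \eqref{down}, the inner product is $\lesssim\|\chi\|_{p'}\|\gamma\|_{\ell^p(X)}$. If $p=1/\kappa$, this is $\lesssim M$. If $p=2$, then $\|\gamma\|_2^2\lesssim M^2/S$, and \eqref{thin} gives $\|\gamma\|_{\ell^2(X)}\lesssim1+M/\sqrt n$. The product is then $\lesssim S^\eta+M\sqrt{S_2/n}\lesssim M$.

(e) Let $k_0$ be a large constant. Suppose a connected set of at most $2R$ edges has at least $k_0$ collisions. It has a connected subset with exactly $k_0$, and deleting these collisions leaves at most $k_0+1$ subtrees of the forest. Address each collision endpoint by the top of its subtree, given by its rank among seen nodes, and by the sequence of child ranks leading down from there. There are at most $S^{k_0+1}n^{o(1)}$ possible lists of $k_0$ address pairs.

An address is resolved when its node is seen, which is before any collision at that node. Hence a given list describes $k_0$ distinct collisions with probability at most $(C/n)^{k_0}$. By \eqref{slack}, the union bound tends to zero for large $k_0$. Finally, a walk of length $2|\Gamma|$ covers any connected $\Gamma$. Cutting it into pieces of length at most $2R$ proves (e).

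(f) Apply \eqref{thin} to the indicator of the nodes within $R$ generations below $T$. There are at most $m\Delta^{R+1}=mn^{o(1)}$ of them.
\end{proof}

Relative to a node set $Y$, call a node \emph{free} if it lies outside $L^+\cup Y$. For the rest of this subsection, $Y$ is the following set $Z$.

\begin{lemma}\label{pins}
There is a set $Z\supseteq Z^0$, determined by the exploration, such that whp:
\begin{enumerate}
\item[(a)] $|Z|\lesssim S/q$;
\item[(b)] each connected set of free nodes in the forest has at most one child in $Z$;
\item[(c)] for every free $u$, the self-avoiding paths that run from $u$ through free nodes to a non-free node have total weight at most $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a set $Y$, let $g_Y(u)=1$ if $u$ or its parent is in $Y$. Otherwise let $g_Y(u)=\bar w^i$, where $i$ is the distance from $u$ to its nearest descendant in $Y$, with $g_Y(u)=0$ if there is none. Then $g_Y$ increases with $Y$, and $\|g_Y\|_2^2\lesssim|Y|$.

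Start from $Y=Z^0$. Repeatedly add all $u$ with $((G-\mathrm{Id})g_Y)(u)\ge1$, and close the set under lowest common ancestors. Let $Z$ be the limit. Closure under lowest common ancestors at most doubles a set. So Lemma \ref{basic}(b) gives
\[
|Z|\le2|Z^0|+2\|(G-\mathrm{Id})g_Z\|_2^2\le2|Z^0|+|Z|/2,
\]
which proves (a). If a connected free set had two children in $Z$, it would contain their lowest common ancestor. This proves (b).

Between collisions, a self-avoiding path first climbs and then descends in the forest. Thus the paths from $u$ to $i$ that avoid $Z^0$ have total weight at most
\begin{equation}\label{path}
\sum_{z\notin Z^0}\bar D(z,u)(G\bar D)(z,i)\le C,
\end{equation}
where we used the column bound and $\|G\|_{2\to2}\le2$.

Consider first the paths in (c) that end in $Z$. By (b), at most two such paths from a given free node $j$ use only forest edges. Their total weight is at most $2(\bar D^Tg_Z)(j)$, and this bound also covers the empty path at $j\in Z$. Split each of the other paths at its last collision. The total weight is then at most
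\[
2+2\sum_{z\text{ free}}\bar D(z,u)\,((G-\mathrm{Id})g_Z)(z)\le2+2c_0.
\]

Now consider paths ending in $L^+$. Let $\phi_t(u,i)$ be the weight of the self-avoiding paths from $u$ to $i$, revealed before step $t$, that avoid $L^+\cup Z_t^0$. Let $\phi_t(u)$ be the weight of those from $u$ to $L^+$ that avoid this set until their last node. Thus $\phi_t=1$ on $L^+$. For a node already seen, $\phi_t(u)$ can increase only at a collision $ij$. The increase is at most
\[
\delta_t(u)=\omega\big[\phi_t(u,i)\phi_t(j)+\phi_t(u,j)\phi_t(i)\big].
\]
Apply \eqref{path} at time $t$, and evaluate row $z$ at the last time when $z\notin Z_t^0$. Together with Lemma \ref{basic}(d), this gives
\[
\sum_i\sup_t\phi_t(u,i)\le c_0q^\eta,\qquad
\sum_j\sup_t\phi_t(j)\le\|\gamma\|_1+\langle\chi,\bar D\Pi\gamma\rangle\lesssim M.
\]
Let $Y_t=\min\{1,\omega^{-1/2}\delta_t(u)\}$ at collisions, and let $Y_t=0$ at other steps. The conditional means sum to $\lesssim q^\eta M/n\le1$. By \eqref{freed}, whp $\sum_tY_t\lesssim1$ for every $u$.

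We claim that $\phi_t\le1$ at all times, and argue by induction on $t$. As long as the claim holds, $\delta_t(u)\le C\omega$, so the truncation in $Y_t$ is inactive. The total increase at $u$ is therefore $\lesssim\omega^{1/2}$. A node outside $L^+$ has value at most $\bar w$ when first seen. Its value thus stays below $\bar w+o(1)<1$. This proves the claim, and (c).
\end{proof}

A \emph{core} is a set of revealed edges on free nodes in which no node has degree one.

\begin{lemma}\label{cores}
Whp, $\sum_{\Gamma\text{ core}}w(\Gamma)e^{-2\eps|\Gamma|}\le\log n$.
\end{lemma}

\begin{proof}
We count a larger family, which behaves well when its last edge is removed.

\emph{Frames and arms.} Call a descending forest path from $z$ to $u$ \emph{uncut} if $\bar D(z,u)>0$. The \emph{pieces} of $\Gamma$ are the components of $V(\Gamma)$ under the forest edges of $\Gamma$. The \emph{legs} of a piece are the ends of collisions of $\Gamma$ that lie in it. Call $\Gamma$ a \emph{frame} if each piece has at least two legs, is the union of the paths from its top to its legs, and contains only uncut descending paths. Every core is a frame, including the empty set.

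An \emph{arm} from $u$ to $i$ begins with an uncut descent from $u$. It then repeats the following move zero or more times: cross a collision, climb an uncut path to a node $z$, attach a climbing path that starts at $z$ (a \emph{stub}), and descend an uncut path from $z$. Paths may be empty, all edges are distinct, and the last descent ends at $i$. Let $\alpha_t(u,i)$ be the total weight of the arms revealed before step $t$, and put $\alpha_t(U,i)=\sum_{u\in U}\alpha_t(u,i)$. The stubs at a node have total weight at most $c_0$. Hence $\alpha_t\le G\bar D$, and $\sum_i\sup_t\alpha_t(u,i)\le\chi(u)$.

\emph{Removing the last edge.} The last revealed edge of a nonempty frame $\Gamma$ is a collision $ij$. Remove it, and regard $i$ and $j$ as loose legs. If the piece of $i$ has at least three legs, delete the part of the path to $i$ that no other leg uses, and stop. If it has exactly two and the other belongs to a remaining collision, delete the piece and that collision, and repeat with the far end of the collision as the loose leg. If the only other leg is the loose leg $j$, delete the piece and stop. If $j$ is still present, treat it next in the same way.

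What remains is a frame $\Gamma'$, which we call the parent of $\Gamma$. The deleted edges other than $ij$ form either
\begin{itemize}
\item an arm from $V(\Gamma')$ to $j$, and an arm to $i$ that starts on $V(\Gamma')$ or on the first arm; or
\item two arms from a common node $z$ to $i$ and to $j$, and a stub at $z$.
\end{itemize}

\emph{First moment.} Put $\tilde w(\Gamma)=w(\Gamma)e^{-\eps|\Gamma|}$. If step $t$ inspects two seen nodes $i,j$, define
\[
\rho_t(U)=\frac Cn\Big[\alpha_t(U,i)\alpha_t(U,j)+\sum_{H}\tilde w(H)\alpha_t(V(H),i)+\sum_z\alpha_t(z,i)\alpha_t(z,j)\Big].
\]
Here $H$ ranges over the arms from $U$ to $j$ revealed before $t$, and $V(H)$ includes the starting node. At other steps put $\rho_t=0$. Given the past, the children of $\Gamma'$ born at step $t$ have expected total $\tilde w$-weight at most $\tilde w(\Gamma')\rho_t(V(\Gamma'))$.

For a frame born at step $t(\Gamma)$, put
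\[
B(\Gamma)=\tilde w(\Gamma)\exp\Big(-2\sum_{t\le t(\Gamma)}\rho_t(V(\Gamma))\Big),\qquad B(\emptyset)=1.
\]
The function $\rho_t$ increases with $U$. Also, any nonnegative numbers satisfy $\sum_tx_t\exp(-2\sum_{t'\le t}x_{t'})\le1/2$. So, given the history up to the birth of $\Gamma'$, its children have expected total $B$-weight at most $B(\Gamma')/2$. Summing over generations gives $\E\sum_\Gamma B(\Gamma)\le2$.

Each pair is inspected once, and $|V(H)|e^{-\eps|H|}\le C$. By Cauchy--Schwarz and Lemma \ref{basic}(c),
\[
\sum_t\rho_t(U)\le C(|U|+1)\|\chi\|_2^2/n\lesssim(|U|+1)n^{-c}.
\]
Thus whp $B(\Gamma)\ge w(\Gamma)e^{-2\eps|\Gamma|}$ for all frames. Markov's inequality completes the proof.
\end{proof}

Split an edge set into \emph{clusters}, its components when edges are joined only at free nodes. For $I\subseteq T$, call $\Gamma$ \emph{$I$-admissible} if no free node has degree one in $\Gamma$, every node of $I$ lies on an edge of $\Gamma$, and every cluster touches $I$. Call a target \emph{remote} if its tree contains no node of $Z$, and no node of $X$ within $R$ generations. By Lemmas \ref{basic}(f) and \ref{pins}(a), whp all but $o(m)$ targets are remote.

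\begin{lemma}\label{sum}
Whp, every set $I$ of remote targets satisfies
\[
\mathcal W_I:=\sum_{\Gamma\ I\text{-admissible}}(\log n)^{10k(\Gamma)}e^{3\eps|\Gamma|}\prod_{e\in\Gamma\text{ forest}}\lambda_e^2\ \le\ e^{-(\eps R-1)|I|}.
\]
Each $\Gamma$ in this sum has at most $2k(\Gamma)$ forest edges with head in $Z$.
\end{lemma}

\begin{proof}
Consider a cluster that touches a remote target and has no free leaf. It contains a descending path of length $R$ from that target, and it contains a collision. In particular, an $I$-admissible set has at least $R|I|$ edges.

In such a cluster $\Gamma$, every forest component of free nodes contains an end of a collision. So there are at most $2k(\Gamma)$ of these components. Each has at most one non-free parent and, by Lemma \ref{pins}(b), at most one non-free child. This proves the last assertion. It also shows that the number $\partial(\Gamma)$ of incidences between edges and non-free nodes is at most $6k(\Gamma)$.

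By Lemma \ref{basic}(e), $(e^{9\eps}\omega^{-7}\log^{10}n)^{k(\Gamma)}\le e^{\eps|\Gamma|}$. So the cluster contributes a factor of at most $e^{-\eps|\Gamma|}\hat w(\Gamma)$ to the summand, where
\[
\hat w(\Gamma)=w(\Gamma)\,\omega^{\partial(\Gamma)}e^{-4\eps|\Gamma|}.
\]
It now suffices to show that the clusters touching one remote target $v$ have total $\hat w$-weight at most $1$. Indeed, then $\mathcal W_I\le e^{-\eps R|I|}\prod(1+\hat w(\Gamma))\le e^{-\eps R|I|+|I|}$, the product being over clusters that touch $I$.

Regard each non-free node as split into one copy per edge. A \emph{bush} at a free node $u$ is a tree rooted at $u$, possibly empty, whose other leaves are non-free. Let $y_i$ be the maximum over $u$ of the total $\hat w$-weight of the bushes with at most $i$ such leaves. Then $y_0=1$. A bush consists of paths from $u$ to leaves, one for each edge at $u$, with smaller bushes attached at their inner nodes. If $y_i\le e^\eps$, Lemma \ref{pins}(c) therefore gives $y_{i+1}\le e^{C\omega}\le e^\eps$. Hence $y_i\le e^\eps$ for all $i$.

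Choose an edge $vu$ of the cluster, in at most $\Delta$ ways. Its $\hat w$-weight is at most $\omega$. If the free nodes of the cluster span a tree, the rest of the cluster is a bush at $u$. Otherwise the rest consists of a nonempty core, a path from $u$ to that core, and a bush at each node of the core and of the path. By \eqref{path} and Lemma \ref{cores}, the total is at most
\[
C\Delta\omega\Big(1+\sum_{\Gamma\text{ core}}|V(\Gamma)|\,w(\Gamma)e^{-3\eps|\Gamma|}\Big)\lesssim\omega.\qedhere
\]
\end{proof}

\subsection{From subgraphs to correlations}

In this subsection $Y$ is a \emph{deterministic} node set and $\emptyset\ne I\subseteq T\setminus Y$. Freeness and admissibility refer to $Y$. The nodes of $(L^+\cup Y)\setminus I$ are called \emph{fixed}. Let $\mathcal F$ be generated by $\theta$, the host graph, the exploration and the spins of the fixed nodes.

The learner's choices depend only on the labels and on earlier statuses. So the law of the other spins given $\mathcal F$ is their prior law, tilted by
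\begin{equation}\label{post}
\prod_{e\text{ revealed}}(1+\lambda_e\sigma_e).
\end{equation}
A \emph{link} is a collision, or a forest edge with head in $Y$. Let $J(\Gamma)$ count the links in $\Gamma$. The \emph{mark} of an edge records whether it is a link and, if it is not, its status. Put
\[
r_e=\frac{\lambda_e\sigma_e}{1+\lambda_e\sigma_e},\qquad r_\Gamma=\prod_{e\in\Gamma\text{ link}}r_e,\qquad\sigma_I=\prod_{v\in I}\sigma_v.
\]
Given $\sigma$ and the host graph, the $r_e$ are independent and bounded. They are also centered, because $\E(1+\lambda_e\sigma_e)^{-1}=1/h+(1-1/h)=1$.

\begin{lemma}\label{cert}
There are coefficients $f(\Gamma)$, depending only on $\sigma$ and the marked set $\Gamma$, such that $U=\sum_{\Gamma\text{ revealed}}f(\Gamma)r_\Gamma$ satisfies
\[
\E(\sigma_I\mid\mathcal F)=\E(\sigma_IU\mid\mathcal F).
\]
They vanish unless $\Gamma$ is $I$-admissible, and
\begin{equation}\label{coef}
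|f(\Gamma)|\le C^{J(\Gamma)}e^{\eps|\Gamma|}\prod_{e\in\Gamma\text{ not a link}}|\lambda_e|.
\end{equation}
\end{lemma}

\begin{proof}
For either orientation of $e=ij$, let $\zeta_{ij}=r_e$ if $e$ is a link, and $\zeta_{ij}=\lambda_e\sigma_j/\sigma_i$ otherwise. We need two properties.

First, $(1+\lambda_e\sigma_e)(1-\zeta_{ij})$ does not depend on $\sigma_i$. For a link it equals $1$. For other edges it equals
\begin{equation}\label{ident}
1+\lambda_e\sigma_j(\sigma_i-\sigma_i^{-1})-\lambda_e^2\sigma_j^2,\qquad\text{and}\qquad\sigma_i-\sigma_i^{-1}=s^{-1/2}-s^{1/2}
\end{equation}
for both values of $\sigma_i$. Second, the prior average of $(1+\lambda_e\sigma_e)\zeta_{ij}$ over $\sigma_j$ does not depend on $\sigma_i$. It is $0$ for a link and $\lambda_e^2$ otherwise.

\emph{A signed experiment.} Initially the nodes of $I$ are active. As long as some untested revealed edge leads from an active node $i$ to a node $j$ that is neither active nor fixed, test the first such edge in a fixed order. Declare it \emph{open} with weight $\zeta_{ij}$, in which case $j$ becomes active, or \emph{closed} with weight $1-\zeta_{ij}$. The open edges form one tree for each $v\in I$.

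Next consider each non-open edge with one end active and the other active or fixed. Declare it \emph{inert} or \emph{live}, replacing any earlier weight as follows. An inert edge has weight $1-r_e$. A live edge has weight $r_e-\zeta_{ij}$ if it was tested from $i$, and weight $r_e$ if it was untested. The weight of an outcome is the product of its edge weights. These weights sum to $1$. Let $U$ be the total weight of the outcomes in which every tree touches a live edge.

Take an outcome in which the tree of some $v$ touches no live edge, and multiply its weight by \eqref{post}. Each inert edge contributes $1$. By the first property, the remaining closed edges at this tree contribute factors that do not involve its spins. By the second property, averaging its spins from the leaves inward produces constants. The last average is $\E\sigma_v=0$. Hence $\E(\sigma_I(1-U)\mid\mathcal F)=0$.

\emph{Expansion.} The quantity $U$ is affine in the variables $(\zeta_{ij},\zeta_{ji},r_e)$ of each edge. Collect its monomials according to the set $\Gamma$ of edges that occur. For a link the three variables coincide, so this group has the form $f(\Gamma)r_\Gamma$. Setting the variables of an edge to zero has the same effect as deleting the edge. Therefore $f(\Gamma)$ can be computed from the experiment on $\Gamma$ alone.

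In that experiment, $U=0$ if a node of $I$ is isolated. A cluster that does not touch $I$ is never reached. An edge to a free leaf is either unused, or is tested with two weights that sum to $1$ and affect nothing else. So $f(\Gamma)=0$ unless $\Gamma$ is admissible.

\emph{The bound.} Let $\Gamma$ be admissible, with $J$ links and $n_f$ free nodes. The non-link edges have distinct free heads, so $|\Gamma|-n_f\le J$. Take an outcome that uses every edge. Suppose it has $x$ non-open edges and $x'$ inactive free nodes. Open edges correspond bijectively to active free nodes, so $|\Gamma|-n_f=x-x'$. Each inactive free node has at least two closed edges from active nodes, so $x\ge2x'$. Thus $x\le2J$. The number of such outcomes is at most
\[
\sum_{x\le2J}\binom{|\Gamma|}{x}2^x\le(2/\eps)^{2J}e^{\eps|\Gamma|}.
\]
A non-open, non-link edge contributes at most $C|\lambda_e|$ to the coefficient. The open non-link edges contribute $\prod\lambda_e\sigma_j/\sigma_i$. In the directed graph that they form, all in-degrees are at most one. A node with in-degree one and out-degree zero is free, so it meets a link or a non-open edge. There are at most $6J$ such nodes. The spin ratios therefore telescope to at most $s^{-6J}$ in absolute value. This proves \eqref{coef}.
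\end{proof}

The next lemma gives square-root cancellation, even though the learner chooses which edges are revealed. It loses a logarithmic factor per link, but only $e^\eps$ per edge. Let $\bar f(\Gamma)$ be the right side of \eqref{coef} for admissible $\Gamma$, and $0$ otherwise.

\begin{lemma}\label{mart}
Condition on $\theta$, $\sigma$ and a host graph of maximum degree at most $\Delta$. For every $J\ge0$,
\[
\E\,\frac{\big|\sum_\Gamma f(\Gamma)r_\Gamma\big|}{\big(\sum_\Gamma\bar f(\Gamma)^2e^{\eps|\Gamma|}\big)^{1/2}}\le(C\log n)^J,
\]
where both sums range over revealed sets with $J$ links, and $0/0=0$.
\end{lemma}

\begin{proof}
Let $e_1,e_2,\dots$ be the host edges in the order revealed. The identity of $e_t$, and whether it is a link, are determined by the earlier statuses.

Fix a marked set $F$ of host edges. Let $\mathcal G_t^J(F)$ consist of the sets $\Gamma\subseteq\{e_1,\dots,e_t\}\setminus F$ with $J$ links in which the head of every non-link edge lies outside $V(F)$ and meets another edge of $\Gamma$. Define
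\[
N_t^J(F)=\sum_{\Gamma\in\mathcal G^J_t(F)}f(F\cup\Gamma)r_\Gamma,\qquad
W_t^J(F)=\sum_{\Gamma\in\mathcal G^J_t(F)}\bar f(F\cup\Gamma)^2e^{\eps|\Gamma|},
\]
and put $R_J(F)=\sup_t|N_t^J(F)|/W_t^J(F)^{1/2}$. Every admissible revealed set with $J$ links eventually belongs to $\mathcal G^J_t(\emptyset)$. With $\nu=\lceil\log n\rceil$, it therefore suffices to prove
\begin{equation}\label{ind}
\sup_F\|R_J(F)\|_{L^\nu}\le(C\nu)^J.
\end{equation}

The last edge of a nonempty $\Gamma\in\mathcal G_t^J(F)$ is a link, because the head of a forest edge meets no earlier edge. So $\mathcal G_t^0(F)=\{\emptyset\}$, and \eqref{ind} holds for $J=0$.

Let $J\ge1$, and suppose $\Gamma$ has last edge $e_t$. From both ends of $e_t$, climb as far as possible along non-link edges of $\Gamma$. Let $H$ consist of $e_t$ and these two climbs. By maximality, no non-link edge of $\Gamma\setminus H$ has its head in $V(H)$. Hence $\Gamma\setminus H\in\mathcal G_{t-1}^{J-1}(F\cup H)$.

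Conversely, let $\mathcal H_t$ consist of the sets, disjoint from $F$, formed by a link $e_t$ and two climbs from its ends along non-link edges with heads outside $V(F)$. Any $H\in\mathcal H_t$ and any member of $\mathcal G_{t-1}^{J-1}(F\cup H)$ combine into a set $\Gamma$ that decomposes in exactly this way. Therefore
\begin{align*}
N_t^J(F)-N_{t-1}^J(F)&=r_{e_t}\sum_{H\in\mathcal H_t}N_{t-1}^{J-1}(F\cup H),\\
W_t^J(F)-W_{t-1}^J(F)&=\sum_{H\in\mathcal H_t}e^{\eps|H|}W_{t-1}^{J-1}(F\cup H).
\end{align*}
The marked family $\mathcal H_t$ is predictable. So $N=N^J(F)$ is a martingale and $W=W^J(F)$ is predictable. At most $i^2$ members of $\mathcal H_t$ have $i$ edges. By Cauchy--Schwarz,
\[
|N_t-N_{t-1}|\le CR^*(W_t-W_{t-1})^{1/2},\qquad R^*=\max_He^{-\eps|H|/4}R_{J-1}(F\cup H),
\]
where the maximum is over all nonempty connected marked sets of host edges disjoint from $F$. At most $n(3\Delta^2)^i$ of these have $i$ edges. Bounding the maximum by the sum of $\nu$-th powers gives
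\[
\|R^*\|_{L^\nu}\le C\sup_{F'}\|R_{J-1}(F')\|_{L^\nu}.
\]

The inequalities of Burkholder \cite{Bur} and Doob state that a martingale started at zero satisfies
\[
\big\|\sup_t|N_t|\big\|_{L^\nu}\le\nu\,\Big\|\Big(\sum_t(N_t-N_{t-1})^2\Big)^{1/2}\Big\|_{L^\nu},\qquad\nu\ge2.
\]
For an integer $j$, stop $N$ just before $W$ exceeds $2^j$. The maximum of the stopped martingale has $L^\nu$ norm at most $C\nu2^{j/2}\|R^*\|_{L^\nu}$. The host graph has at most $n\Delta$ edges, so all nonzero values of $W$ lie in $[e^{-n^2},e^{n^2}]$. Only $O(n^2)$ values of $j$ are needed, and summing $\nu$-th powers over them costs a constant factor. Thus $\|R_J(F)\|_{L^\nu}\le C\nu\|R^*\|_{L^\nu}$, which proves \eqref{ind} by induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}(i)]
Let $\mathcal E$ be the event that the host degrees are at most $\Delta$, that $|Z|\le mn^{-c/2}$, and that the conclusions of Lemma \ref{sum} hold. It holds whp, and it is determined by the host graph and the exploration. Put $\psi_v'=\psi_v\one\{v\text{ is remote}\}$ and $\psi_I'=\prod_{v\in I}\psi_v'$.

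Fix $Y$ and a nonempty $I\subseteq T\setminus Y$. On $\mathcal E\cap\{Z=Y\}\cap\{\psi_I'\ne0\}$, every admissible set has $J(\Gamma)\le3k(\Gamma)$. Also, $|\lambda_e|$ is bounded below. So on this event the sum under the square root in Lemma \ref{mart} is at most $(\log n)^{-3J}\mathcal W_I$. With $\delta=e^{-(\eps R-1)/2}\to0$, Lemmas \ref{sum}, \ref{cert} and \ref{mart} give
\[
\big|\E[\one_{\mathcal E}\one_{Z=Y}\psi_I'\sigma_I]\big|\le s^{-|I|/2}\delta^{|I|}\sum_{J\ge0}\Big(\frac{C}{\sqrt{\log n}}\Big)^J\le2\big(\delta/\sqrt s\big)^{|I|}.
\]
The bound is trivial for $I=\emptyset$, and the left side vanishes if $I$ meets $Y$.

Fix $0<x\le\sqrt s/2$. Expand the product below and sum over $I$ and $Y$:
\[
\E\Big[\one_{\mathcal E}\prod_{v\in T}(1+x\psi_v'\sigma_v)\Big]\le2(n+1)^{mn^{-c/2}}(1+\delta)^m=e^{o(m)}.
\]
Since $m\to\infty$, whp the product is at most $e^{x^2m}$. The inequality $\log(1+u)\ge u-u^2$ for $|u|\le1/2$ then gives $m^{-1}\sum_v\psi_v'\sigma_v\le x(1+1/s)$ whp. All but $o(m)$ targets are remote whp, and all terms are bounded. Hence $\limsup\mathrm{Adv}\le x(1+1/s)$. Let $x\downarrow0$, and apply the same argument to $-\psi$.
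\end{proof}

\section{Technical Proof: the algorithm and the boundaries}

Here $\kappa$ has its original value. If $\Psi>1$, then $\kappa<1$ and $\xi>0$, and $b\lambda^2=b^{1-\kappa}>1$.

Computing $f_z^{r,V}$ and a score takes $O(b^r)$ lookups in expectation. A batch $B_i$ therefore costs $n^{\mu+o(1)}$, except that the key is free of cost when $\mu=a$. The final scores cost $n^{\xi+o(1)}$. We decrease $\xi$ slightly, and also $\tau$ if it is positive, keeping $\Psi>1$. The original budgets are then respected whp.

Whp the target lies in the bulk and on none of the paths explored from other nodes. We may therefore condition on $v$ and analyze the algorithm with $v$ removed from the bulk. For $z$ outside the bulk, define
\[
W_z^r=(b\lambda)^{-r}\sum_uN_z^r(u)\theta_u\sigma_u.
\]

\begin{lemma}\label{moments}
Let $B$ be a deterministic set outside the bulk with $|B|b^r\le n^{1-c}$ for a constant $c>0$. Given the spins and popularities on $B$, distinct $z,z'\in B$ satisfy
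\[
\E W_z^r=\theta_z\sigma_z+o(1),\qquad\operatorname{Var}W_z^r\le\frac{\theta_{\max}^2}{s(b\lambda^2-1)}+o(1),\qquad\operatorname{Cov}(W_z^r,W_{z'}^r)=o(1).
\]
Also, $N=\sum_{z\in B}N_z^r$ satisfies $\E\|N\|_2^2\le C|B|b^r$ and $\E\|N\|_1^2\le C(|B|b^r)^2$.
\end{lemma}

\begin{proof}
Integration against the kernel $d\theta\theta'(1+\lambda\sigma\sigma')$ sends the function $\theta$ to $b\theta$, and sends $\theta\sigma$ to $b\lambda\theta\sigma$. The bulk has $n(1-O(\log^{-2}n))$ nodes. So, for $j\le2r$, it contains $(1+o(1))n^j$ sequences of $j$ distinct nodes. This gives the mean.

For second moments we sum over pairs of paths. Pairs with no common bulk node give the product of the means, up to $o(1)$. Pairs from $z$ that share their first $t\ge1$ edges and are otherwise disjoint contribute at most $\theta_{\max}^2s^{-1}(b\lambda^2)^{-t}$. Summing over $t$ gives the main term in the variance bound.

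In every other pair, the second path has $i\ge1$ stretches off the first path that end on the first path. It may also have one final stretch with a free end. Given the first path, the starting points, endpoints on it and lengths of these stretches can be chosen in at most $(r+2)^{3i+3}$ ways. The expected number of stretches of length $t$ is at most $Cb^t/n$ with a prescribed end, and at most $Cb^t$ with a free end. So, for given starting nodes, the expected number of these pairs is $\lesssim b^{2r}/n$. After normalization they contribute $\lesssim\lambda^{-2r}/n\le b^r/n\le n^{-c}$.

The same count without spins bounds $\E\|N\|_1^2$. Two paths with the same endpoint are identical or form a pair of the last kind. This bounds $\E\|N\|_2^2$.
\end{proof}

When $|B|\to\infty$, Lemma \ref{moments} gives
\begin{equation}\label{lln}
|B|^{-1}\sum_{z\in B}W_z^r\to0,\qquad|B|^{-1}\sum_{z\in B}\sigma_zW_z^r\to1
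\end{equation}
in probability. Call bounded values $(y_z)_{z\in B}$ \emph{aligned} if $\sum_{z\in B}y_zW_z^r\ge c|B|$ whp, for a constant $c>0$.

\begin{lemma}\label{round}
Let $B,B'$ be disjoint deterministic sets outside the bulk and the pools, with $|B|\to\infty$. Suppose that $y$ is aligned on $B$ and is computed without the nodes of $V\cup V'$. Suppose also that, for a constant $c>0$,
\[
n^c\le|B|b^r\le n^{1-c},\qquad n^c\le b^{r'}\le n^{1-c}/|B'|,\qquad|B|(b\lambda^2)^{r+r'}\ge n^{1+c}.
\]
Then the scores \eqref{score} satisfy $|B'|^{-1}\sum_{z\in B'}|F_z/\Lambda-W_z^{r'}|\to0$ in probability. Here $\Lambda$ is whp positive and does not depend on $B'$. The same holds, with $r=0$, for the key used when $\mu=a$.
\end{lemma}

\begin{proof}
Put $\varphi=|V|/n$ and $n_B=|B|b^r$. Let $\alpha$ be any vector computed without $V$, and put $f(u')=\sum_u\alpha(u)A_{uu'}$ on $V$. Given everything outside $V$, the nodes of $V$ contribute independently, and
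\[
\E\langle f,\theta\sigma\rangle=\varphi b\lambda\langle\alpha,\theta\sigma\rangle,\qquad
\E\langle f,\theta-\E\theta^2\rangle=0,\qquad
\E\|f\|_2^2\le C\big(\|\alpha\|_2^2+\|\alpha\|_1^2/n\big).
\]
Both inner products have variance at most $C\,\E\|f\|_2^2$.

Apply this with $\alpha=\sum_By_zN_z^r$ and with $\alpha=\sum_BN_z^r$. Recall that $\bar y$ is bounded and that $g$ sums to zero. By Lemma \ref{moments}, $\|g\|_2$ and $\langle g,\theta\rangle$ are $O_P(\sqrt{n_B})$, and
\[
\langle g,\theta\sigma\rangle=\varphi(b\lambda)^{r+1}\sum_B(y_z-\bar y)W_z^r+O_P(\sqrt{n_B}).
\]
Since $n_B\lambda^{2r}\ge n_B^{1-\kappa}$, the error term is negligible. By alignment and \eqref{lln}, whp $\langle g,\theta\sigma\rangle\ge c'\varphi n_B\lambda^r$ for a constant $c'>0$. For the key used when $\mu=a$, the same three estimates follow directly from the independence of the pairs $(\theta_z,\sigma_z)$.

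Now let $z\in B'$ and $f=f_z^{r',V'}$. The same moment formulas give $\E\|f\|_2^2\le Cb^{r'}$, $\E\langle f,\theta\rangle\le Cb^{r'}$, and
\[
\E\Big|\frac{\langle f,\theta\sigma\rangle}{\varphi(b\lambda)^{r'+1}}-W_z^{r'}\Big|^2\le\frac{C}{\varphi^2(b\lambda^2)^{r'}}\to0.
\]
The pairs between $V'$ and the set carrying $g$ have not been used. Given all other variables, $F_z$ has mean
\[
\frac dn\big(\langle f,\theta\rangle\langle g,\theta\rangle+\lambda\langle f,\theta\sigma\rangle\langle g,\theta\sigma\rangle\big)
\]
and variance at most $C\|f\|_2^2\|g\|_2^2/n$.

Take $\Lambda=(d/n)\lambda\varphi(b\lambda)^{r'+1}\langle g,\theta\sigma\rangle$. Divide by $\Lambda$ and average absolute values over $B'$. The first term of the mean and the fluctuation are then, respectively,
\[
O_P\Big(\frac{1}{\varphi^2\lambda^{r+r'}\sqrt{n_B}}\Big)\qquad\text{and}\qquad
O_P\Big(\frac1{\varphi^2}\sqrt{\frac{n}{|B|(b\lambda^2)^{r+r'}}}\Big).
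\]
The second bound tends to zero by assumption. The first is smaller, because $b^{r'}\le n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}(ii)]
The true spins on $B_0$ are aligned by \eqref{lln}. If $k>0$, then $\Psi=\mu+(1-2\kappa)\xi>1$, which forces $\kappa<1/2$. For $i<k$, the exponent of $|B_i|(b\lambda^2)^{r_i+r_{i+1}}$ is
\[
\kappa a_i+(1-\kappa)(2\mu-a_{i+1})\ge\Psi-(1-\kappa)(\Psi-1)>1.
\]
Here we used $a_i\le\mu-\xi$ and $a_{i+1}\le a_i+\Psi-1$. So Lemma \ref{round} applies whenever the values on $B_i$ are aligned.

For $\Lambda>0$ we have $\operatorname{sign}(F_z)W_z\ge|W_z|-2|F_z/\Lambda-W_z|$. Also, $|W_z|\ge\sqrt s\,\sigma_zW_z$. By \eqref{lln}, the new values on $B_{i+1}$ are aligned. By induction, so are the values on $B_k$.

For every $k\ge0$, the exponent of $|B_k|(b\lambda^2)^{r_k+r_*}$ equals $\Psi$. Apply Lemma \ref{round} to $B_*$ and to $\{v\}$, and use \eqref{lln} on $B_*$. This gives
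\[
\hat\sigma_v=W_v^{r_*}+o_P(1).
\]
Since $|\theta_v\sigma_v|\ge\theta_{\min}\sqrt s$, Chebyshev's inequality and Lemma \ref{moments} give the error bound.

Finally, let $\psi$ be $\hat\sigma_v/x$ clipped to $[-1,1]$, for a large constant $x$. We have $\E\sigma_vW_v^{r_*}\to1$ and $\E(W_v^{r_*})^2\le C$. Hence $\liminf\mathrm{Adv}\ge1/x-C/x^2>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{boundary}]
Write $\Psi=\max\{\Psi_1,\Psi_2\}$, where
\[
\Psi_1=(1-\kappa)(\xi+\mu)+\kappa a,\qquad\Psi_2=\mu+(1-2\kappa)\xi.
\]
If $\kappa(2-a)<1$, then $\Psi_1>1$ for $\xi$ near $1$. If $\kappa(2-a)\ge1$, then $\Psi_1<1$ for all $\tau,\xi<1$. In that case $\kappa\ge1/2$, so also $\Psi_2\le\mu<1$. The inequality $\kappa(2-a)<1$ is equivalent to $b\lambda^{4-2a}>1$, and \eqref{beta} decreases in $\lambda$. Part (i) now follows from Theorem \ref{thm}.

Let $\kappa<1/2$ and let $\tau$ be near $1$. Then $\Psi_2$ reaches $1$ at $\xi=(1-\tau)/(1-2\kappa)$, where $\Psi_1$ is still below $1$. If instead $\kappa\ge1/2$, then $\Psi_2<1$ always. So $\Psi>1$ forces $a>\mu-\xi$, that is, $k=0$. Solving $\Psi_1=1$ as $\tau\uparrow1$ gives the stated limit.
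\end{proof}

\end{document}
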